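\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\cN}{\mathcal N}
\newcommand{\Naff}{\mathcal N_{\mathrm{aff}}}

\begin{document}

\title[Optimal linear rates for splitting in Banach spaces]{Optimal linear rates for forward-reflected-backward splitting in uniformly convex Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huang, Peng and Tang proved that forward-reflected-backward splitting converges $R$-linearly in 2-uniformly convex, uniformly smooth Banach spaces under strong monotonicity relative to the duality mapping. We show that, with periodic restarts, it converges $R$-linearly in every smooth uniformly convex space under ordinary strong monotonicity, at a rate whose worst-case order no deterministic splitting method can improve. For condition number $\kappa$, the error is halved every $\lceil 8\mu\kappa\rceil$ steps if the space is 2-uniformly convex with constant $\mu$, and every $O(\kappa^{q/2})$ steps if it is $q$-uniformly convex. The second bound is sharp for every $q>2$. The first is sharp up to an absolute factor when $\mu\ge2$ and $\mu\kappa\le 2^{\sqrt\kappa/12}$. For affine problems this threshold is of the right kind, since their worst-case cost over all spaces is $\exp(\Theta(\sqrt\kappa))$. Without restarts, linear convergence fails in every 2-uniformly convex smooth space that is not isomorphic to a Hilbert space.
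\end{abstract}

\maketitle

\section{Introduction}

Consider a real Banach space $X$ with dual $X^*$ and normalized duality mapping $J$. Variational inequalities, saddle point problems and composite minimization problems are instances of the inclusion
\begin{equation}\label{incl}
\text{find } z\in X \text{ with } 0\in Az+Bz,
\end{equation}
in which $A:X\to2^{X^*}$ is maximally monotone and $B:X\to X^*$ is $L$-Lipschitz. The forward-reflected-backward (FRB) iteration for \eqref{incl} reads
\begin{equation}\label{frb}
x_{n+1}=(J+\lambda_nA)^{-1}\bigl(Jx_n-\lambda_nBx_n-\lambda_{n-1}(Bx_n-Bx_{n-1})\bigr).
\end{equation}
Malitsky and Tam \cite{MT} introduced it in Hilbert spaces. They proved $R$-linear convergence for strongly monotone $A$, monotone $B$ and a step size below $1/(2L)$. Shehu \cite{Sh} showed that this step size bound is sharp for merely monotone problems. Izuchukwu, Reich and Shehu \cite{IRS} obtained strong convergence for strongly monotone problems in reflexive spaces that carry a strongly convex Bregman function.

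More recently, Huang, Peng and Tang \cite{HPT} called an operator $\alpha$-monotone if $\ip{x-y}{u-v}\ge\alpha\ip{x-y}{Jx-Jy}$ on its graph. Their main result \cite[Theorem 4.1]{HPT} gives $R$-linear convergence of \eqref{frb} when $X$ is uniformly smooth and 2-uniformly convex with constant $\mu$, $A$ is $\alpha$-monotone, $B$ is $\beta$-monotone, $\alpha+\beta>0$, and $\lambda_n\in[\epsilon,(1-2\epsilon)/(2\mu L)]$. Similar relative conditions yield linear rates for finite-dimensional variational inequalities \cite{CST,KLL}. Under ordinary strong monotonicity, Bregman methods can be sublinear \cite{AIMM}. A known remedy is to restart with a recentered prox-function. Stonyakin et al.\ \cite{St} use it for mirror prox, in finite dimension and with a strongly convex prox-function, and obtain a cost proportional to the condition number times the size of that function.

These results rest on strong convexity of the underlying distance, and they do not say how much of the dependence on the geometry is unavoidable. We address both points. Let $m$ be the ordinary strong monotonicity constant of $A+B$, and let $\kappa=L/m$. Our results are the following.

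(i) Restarted FRB converges $R$-linearly in every smooth uniformly convex space (Theorem \ref{main}). This covers every problem treated in \cite[Theorem 4.1]{HPT}. It requires neither 2-uniform convexity, nor uniform smoothness, nor monotonicity relative to $J$. Halving the error takes $\lceil8\mu\kappa\rceil$ steps in a 2-uniformly convex space and $O(\kappa^{q/2})$ steps in a $q$-uniformly convex space.

(ii) Both bounds are optimal among all deterministic methods that use values of $B$ and resolvents of $A$. If $\mu\ge2$ and $\mu\kappa\le2^{\sqrt\kappa/12}$, some space in the class of \cite{HPT} forces $\mu\kappa/1024$ evaluations of $B$ per halving (Theorem \ref{low2}). For each $q>2$, a single $q$-uniformly convex, uniformly smooth space forces $c_q\kappa^{q/2}$ evaluations for all large $\kappa$ (Theorem \ref{lowq}). In Hilbert spaces the corresponding order is $\kappa$; compare \cite{ZHZ}. For affine problems we also determine the worst case over all spaces, which is $\exp(\Theta(\sqrt\kappa))$ (Theorem \ref{sat}).

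(iii) Some modification of \eqref{frb} is necessary. In every smooth 2-uniformly convex space not isomorphic to a Hilbert space, \eqref{frb} fails to converge $R$-linearly on some strongly monotone problem (Theorem \ref{fail}).

Section 2 collects the geometric facts we need. Section 3 compares the two notions of strong monotonicity and proves (iii). Sections 4 and 5 prove (i) and (ii), and Section 6 lists what remains open.

\section{Preliminaries}

Every space denoted by $X$ is real, reflexive, strictly convex and smooth. Then $J$ is the G\^ateaux derivative of $\frac12\|\cdot\|^2$, and it is norm-to-weak continuous \cite{Ci}. We write $\delta_X$ for the modulus of convexity, which is nondecreasing. The space is uniformly convex if $\delta_X>0$ on $(0,2]$. It is $q$-uniformly convex if $\delta_X(\varepsilon)\ge c\varepsilon^q$ for some $c>0$.

The Bregman distance of $\|\cdot\|^2$ is $\phi(x,y)=\|x\|^2-2\ip{x}{Jy}+\|y\|^2$. Expanding this definition gives
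\begin{equation}\label{three}
2\ip{x-z}{Jy-Jx}=\phi(z,y)-\phi(z,x)-\phi(x,y).
\end{equation}
In a 2-uniformly convex space there is $\mu\ge1$ such that
\begin{equation}\label{mu}
\phi(x,y)\ge\mu^{-1}\|x-y\|^2\qquad(x,y\in X);
\end{equation}
see \cite[Lemma 2.3]{HPT}. We then say that $X$ is 2-uniformly convex \emph{with constant $\mu$}.

\begin{lemma}[\cite{Ro}]
Let $A:X\to2^{X^*}$ be maximally monotone, $c\in X$, $\lambda>0$ and $p\in X^*$. Exactly one $x\in X$ satisfies $p\in J(x-c)+\lambda Ax$.
\end{lemma}

We denote this point by $R^c_\lambda(p)$. It is the usual resolvent, computed with the origin moved to $c$.

\begin{lemma}[Kwapie\'n \cite{Kw}]\label{kw}
A Banach space of type 2 and cotype 2 is isomorphic to a Hilbert space.
\end{lemma}

The next inequality replaces \eqref{mu}, which is its case $\eta=0$, $a=1/\mu$.

\begin{lemma}\label{uc}
Let $X$ be uniformly convex and $0<\eta\le1$. There is $a>0$ such that
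\begin{equation}\label{aeta}
\phi(x,y)\ge a\bigl(\|x-y\|^2-\eta\|x\|^2\bigr)\qquad(x,y\in X).
\end{equation}
If $X$ is $q$-uniformly convex, one can take $a=c_X\eta^{q/2-1}$ with $c_X>0$ independent of $\eta$.
\end{lemma}

\begin{proof}
Put $a=\min\{\frac14,\ \inf_{\sqrt\eta\le t\le4}t^{-2}\delta_X(t/2)\}$. This number is positive, and it is at least $c_X\eta^{q/2-1}$ in the $q$-uniformly convex case. The case $x=0$ is clear. By homogeneity we may assume that $\|x\|=1$ and $t:=\|x-y\|\ge\sqrt\eta$. Let $s=\|y\|$.

If $|1-s|\ge t/2$, then $\phi(x,y)\ge(1-s)^2\ge at^2$. Otherwise $1-s<t/2\le(1+s)/2$, so $s>1/3$. The unit vector $\hat y=y/s$ then satisfies $\|x-\hat y\|\ge t/2$. Hence $t\le4$ and
\[
\phi(x,y)\ge2s\bigl(1-\ip{x}{J\hat y}\bigr)\ge2s\bigl(2-\|x+\hat y\|\bigr)\ge4s\,\delta_X(t/2)\ge at^2.\qedhere
\]
\end{proof}

\section{Strongly monotone operators in Banach spaces}

\subsection{The two notions of strong monotonicity}

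\begin{definition}
Let $m>0$. An operator $M:X\to2^{X^*}$ is \emph{$m$-strongly monotone} if $\ip{x-y}{u-v}\ge m\|x-y\|^2$ for all $(x,u),(y,v)\in\gra M$.
\end{definition}

\begin{remark}\label{compare}
Under \eqref{mu},
\[
\ip{x-y}{Jx-Jy}=\tfrac12\bigl(\phi(x,y)+\phi(y,x)\bigr)\ge\mu^{-1}\|x-y\|^2.
\]
The hypotheses of \cite[Theorem 4.1]{HPT} therefore make $A+B$ strongly monotone with $m=(\alpha+\beta)/\mu$.

Strongly monotone operators also arise in spaces that are not 2-uniformly convex. For a bounded domain $U\subset\mathbb R^3$ and $2<q\le6$, take the Dirichlet energy on $L_q(U)$, set equal to $+\infty$ outside $H^1_0(U)$. Its subdifferential is strongly monotone by the Sobolev inequality.
\end{remark}

\subsection{Failure of linear convergence without restarts}

Examples of sublinear convergence for particular Bregman functions are given in \cite{AIMM}. For \eqref{frb} the phenomenon is general.

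\begin{theorem}\label{fail}
Let $X$ be 2-uniformly convex and not isomorphic to a Hilbert space, and let $(\lambda_n)$ be positive and bounded. There are a maximally monotone, strongly monotone operator $A$ and a point $x_0$ such that \eqref{frb}, with $B=0$, does not converge $R$-linearly to the zero of $A$.
\end{theorem}

\begin{proof}
Suppose that the convergence is always $R$-linear. For $z,h\in X$ put $g_{z,h}(t)=\ip{h}{J(z+th)-Jz}$ and
\[
S_k(z,h)=\sum_{j=0}^{k-1}2^j\bigl(g_{z,h}(2^{-j})-g_{z,h}(2^{-j-1})\bigr).
\]
Each $S_k$ is continuous on $X\times X$. The function $g=g_{z,h}$ is continuous and nondecreasing, $g(0)=0$, and $g(t)\ge t\|h\|^2/\mu$ for $t>0$.

Let $h\ne0$. Let $A$ be the subdifferential of the function equal to $t^2/2$ at $z+th$ and to $+\infty$ off this line. Then $A(z+th)=\{u:\ip hu=t\}$. Thus $A$ is maximally monotone and $\|h\|^{-2}$-strongly monotone, with zero $z$. From $x_0=z+h$, the iteration produces $x_n=z+t_nh$, where
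\[
g(t_n)-g(t_{n+1})=\lambda_nt_{n+1},\qquad 1=t_0>t_1>\dots>0 .
\]
If $t_n\le2^{-k}$, then
\[
S_k(z,h)\le\int_{t_n}^1\frac{dg(t)}t\le\sum_{i<n}\frac{g(t_i)-g(t_{i+1})}{t_{i+1}}=\sum_{i<n}\lambda_i .
\]
By $R$-linear convergence we can take $n=O(k)$. So $\sup_kS_k(z,h)/k<\infty$ for every $(z,h)$. Baire's theorem gives $z_0,h_0\in X$ and $r,C>0$ such that $S_k(z,h)\le Ck$ for all $k$ whenever $\|z-z_0\|\le r$ and $\|h-h_0\|\le r$.

Let $F$ be a finite-dimensional subspace containing $h_0$. Let $\psi$ be a smooth probability density on $F$ supported in the ball of radius $r$. The function $G(y)=\int_F\frac12\|z_0+v+y\|^2\psi(v)\,dv$ is smooth on $F$. With $Q(h)=G''(0)(h,h)$ we have
\[
\int_Fg_{z_0+v,h}(t)\,\psi(v)\,dv=tQ(h)+O(t^2)\qquad(h\in F,\ t\to0).
\]
It follows that $Q(h)\ge\|h\|^2/\mu$ and that $k^{-1}\int_F S_k(z_0+v,h)\psi(v)\,dv\to Q(h)/2$. Hence $Q(h_0\pm h)\le2C$ for $h\in F$ with $\|h\|\le r$, and the parallelogram law gives $Q(h)\le2C$. Therefore
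\[
\mu^{-1}\|h\|^2\le Q(h)\le2Cr^{-2}\|h\|^2\qquad(h\in F).
\]
The constants do not depend on $F$, so $X$ has type 2 and cotype 2. By Lemma \ref{kw}, $X$ is isomorphic to a Hilbert space, a contradiction.
\end{proof}

\section{$R$-linear convergence of restarted forward-reflected-backward splitting}

We run \eqref{frb} in cycles of length $N$ and move the origin between cycles. Fix positive step sizes $\lambda_0,\dots,\lambda_{N-1}$ with sum $\Lambda$, put $\lambda_{-1}=0$, and choose $c_0\in X$. Given $c=c_k$, set $x_{-1}=x_0=c$ and compute
\begin{equation}\label{rfrb}
\begin{aligned}
x_{n+1}&=R^c_{\lambda_n}\bigl(J(x_n-c)-\lambda_nBx_n-\lambda_{n-1}(Bx_n-Bx_{n-1})\bigr),\quad 0\le n<N,\\
c_{k+1}&=\frac1\Lambda\sum_{n<N}\lambda_nx_{n+1}.
\end{aligned}
\end{equation}
Each step uses one resolvent and one new value of $B$. The proof below combines the energy estimate of \cite{MT} with the restart technique used in \cite{St}. The defect $\eta$ in \eqref{aeta} is absorbed as an additive error, as in universal gradient methods \cite{Ne15}. Because \eqref{aeta} is homogeneous, this error shrinks together with $\|c_k-z\|^2$.

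\begin{theorem}\label{main}
Let $X$ satisfy \eqref{aeta} for some $a>0$ and $\eta\ge0$. Let $A$ be maximally monotone and $B$ be $L$-Lipschitz. Suppose that a zero $z$ of $A+B$ and a number $m>0$ satisfy
\begin{equation}\label{growth}
\ip{x-z}{u}\ge m\|x-z\|^2\qquad\text{for all }(x,u)\in\gra(A+B).
\end{equation}
If $16a\eta/m\le\lambda_n\le a/(2L)$ for $0\le n<N$, and $\Lambda\ge4/m$, then
\[
\|c_k-z\|\le2^{-k}\|c_0-z\|\qquad(k\ge0).
\]
Every iterate of the cycle started at $c_k$ satisfies $\|x_n-z\|^2\le2a^{-1}(1+m\Lambda)\|c_k-z\|^2$. In particular, the whole sequence of iterates converges $R$-linearly to $z$.
\end{theorem}

\begin{proof}
Consider one cycle, with origin $c$. Write $\phi_c(x,y)=\phi(x-c,y-c)$ and
\[
r=\|z-c\|,\quad e_n=\|x_n-z\|,\quad d_n=\|x_n-x_{n-1}\|,\quad g_n=\lambda_{n-1}(Bx_n-Bx_{n-1}).
\]
Then $g_0=0$ and $\|g_n\|\le ad_n/2$. By \eqref{rfrb},
\[
J(x_n-c)-J(x_{n+1}-c)+g_{n+1}-g_n\in\lambda_n(A+B)x_{n+1}.
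\]
Pair this with $2(x_{n+1}-z)$ and use \eqref{growth} and \eqref{three} to get
\begin{align*}
2m\lambda_ne_{n+1}^2\le{}&\phi_c(z,x_n)-\phi_c(z,x_{n+1})-\phi_c(x_{n+1},x_n)\\
&+2\ip{x_{n+1}-z}{g_{n+1}}-2\ip{x_n-z}{g_n}-2\ip{x_{n+1}-x_n}{g_n}.
\end{align*}
Let $1\le l\le N$ and sum over $n<l$. Since $\phi_c(z,x_0)=r^2$,
\begin{align*}
&2m\sum_{n<l}\lambda_ne_{n+1}^2+\phi_c(z,x_l)+\sum_{n<l}\phi_c(x_{n+1},x_n)\\
&\qquad\le r^2+ae_ld_l+a\sum_{n=1}^{l-1}d_nd_{n+1}\le r^2+\frac a2e_l^2+a\sum_{n=1}^ld_n^2 .
\end{align*}
By \eqref{aeta} and the bound $\|x_{n+1}-c\|^2\le2e_{n+1}^2+2r^2$,
\[
\phi_c(z,x_l)\ge ae_l^2-a\eta r^2,\qquad\phi_c(x_{n+1},x_n)\ge ad_{n+1}^2-2a\eta(e_{n+1}^2+r^2).
\]
After substitution the terms $d_n^2$ cancel, and the coefficient of $r^2$ on the right is at most $1+3a\eta l$. Since $a\eta\le m\lambda_n/16$,
\[
\frac{15}8m\sum_{n<l}\lambda_ne_{n+1}^2+\frac a2e_l^2\le\Bigl(1+\frac3{16}m\Lambda\Bigr)r^2 .
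\]
This proves the bound on the inner iterates. For $l=N$, convexity of $\|\cdot\|^2$ and $m\Lambda\ge4$ give
\[
\|c_{k+1}-z\|^2\le\frac8{15}\Bigl(\frac14+\frac3{16}\Bigr)r^2=\frac7{30}r^2\le\frac{r^2}4.\qedhere
\]
\end{proof}

Increasing $L$ if necessary, we assume from now on that $\kappa=L/m\ge1$.

\begin{corollary}\label{cor}
Let $X$ be uniformly convex, and let $A$, $B$, $z$ be as in Theorem \ref{main}. There are a constant step size and a cycle length $N$, depending only on $X$, $m$ and $L$, for which each cycle of \eqref{rfrb} halves the error.

\emph{(i)} If $X$ is 2-uniformly convex with constant $\mu$, any step sizes in $(0,1/(2\mu L)]$ with $\Lambda\ge4/m$ are admissible. One can take $N=\lceil8\mu\kappa\rceil$.

\emph{(ii)} If $X$ is $q$-uniformly convex, one can take $N\le C_X\kappa^{q/2}$.
\end{corollary}

\begin{proof}
Take $\eta=1/(32\kappa)$, $a$ from Lemma \ref{uc}, $\lambda_n=a/(2L)$ and $N=\lceil8\kappa/a\rceil$. For (i), take $\eta=0$ and $a=1/\mu$ instead.
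\end{proof}

\begin{remark}
By Remark \ref{compare}, part (i) applies to every problem in \cite[Theorem 4.1]{HPT}, and it allows the whole step size interval used there. The price of the weaker hypotheses is that \eqref{rfrb} uses translated resolvents and a lower bound for $m$. We do not claim that restarting is faster on problems that are already $\alpha$-monotone.
\end{remark}

\section{Optimality of the convergence rates}

\subsection{The cost of a splitting method}

Dividing $A$ and $B$ by $m$, we normalize $m=1$. A \emph{$\kappa$-problem} is a pair $(A,B)$ such that $A$ is maximally monotone, $B$ is $\kappa$-Lipschitz, and $A+B$ is 1-strongly monotone and has a zero $z$. It is \emph{affine} if both graphs are affine subspaces.

\begin{definition}
A \emph{method} is a deterministic rule that works in steps $n=1,2,\dots$. In step $n$ it evaluates $B$ once and makes a number, fixed in advance, of calls $R^c_\lambda(p)$, in any order. It then outputs a point $x_n$. The outputs and all arguments, including $c$ and $\lambda$, are arbitrary functions of $X$, $\kappa$ and the earlier answers.

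Let $\cN(X,\kappa)$ be the infimum of the numbers $N>0$ for which some method achieves $\|x_n-z\|=O(2^{-n/N})$ on every $\kappa$-problem. The implied constant may depend on the problem. Define $\Naff(X,\kappa)\le\cN(X,\kappa)$ in the same way for affine problems.
\end{definition}

Corollary \ref{cor} gives the upper bounds in the next two theorems.

\begin{theorem}\label{low2}
Let $\mu\ge2$, $\kappa\ge1$ and $\mu\kappa\le2^{\sqrt\kappa/12}$. There is a uniformly smooth space $X$, 2-uniformly convex with constant $\mu$, such that
\[
\mu\kappa/1024\le\Naff(X,\kappa)\le\cN(X,\kappa)\le\lceil8\mu\kappa\rceil .
\]
\end{theorem}

\begin{theorem}\label{lowq}
For each $q>2$ there are a $q$-uniformly convex, uniformly smooth space $X$ and constants $c_q,C_q>0$ such that, for all sufficiently large $\kappa$,
\[
c_q\kappa^{q/2}\le\Naff(X,\kappa)\le\cN(X,\kappa)\le C_q\kappa^{q/2}.
\]
\end{theorem}

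The third theorem shows that the order $\sqrt\kappa$ in the hypothesis of Theorem \ref{low2} cannot be raised.

\begin{theorem}\label{sat}
There are absolute constants $c,C>0$ such that, for all sufficiently large $\kappa$,
\[
e^{c\sqrt\kappa}\le\sup_X\Naff(X,\kappa)\le e^{C\sqrt\kappa}.
\]
\end{theorem}

The lower bounds use a resisting oracle and a chain of coordinates with a geometric solution, as in \cite{NY,Ne04}. Here $B$ is a central difference, which reveals one coordinate per evaluation. The operator $A$ is a one-sided difference of fractional type, whose resolvents reveal none. Its energy norm is modeled on the weighted spaces of Babenko \cite{Ba}. The chain is hidden along a branch of a tree, in the spirit of James \cite{Ja}. In all the examples $A$ itself is strongly monotone and $B$ is monotone.

\subsection{Estimates for sequences}

In this section $|\cdot|$ denotes an $\ell_2$ norm when applied to a sequence. Let $\ell_2^+$ consist of the elements of $\ell_2(\mathbb Z)$ that vanish on the negative integers. For $0\le n\le\infty$, let $P_n$ be multiplication by the indicator of $[0,n]$. With $(V\xi)(k)=\xi(k+1)$ and $j\ge0$, put
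\[
\Delta_j=I-V^{2^j},\qquad M_j=2^{-j}\sum_{0\le i<2^j}V^i,\qquad\omega(\xi,\chi)=\ip{(V-V^{-1})\xi}{\chi}.
\]
The form $\omega$ is antisymmetric. It is also defined when one argument is summable and the other is bounded, and $|\omega(\xi,\chi)|\le2\|\xi\|_1\|\chi\|_\infty$.

\begin{lemma}\label{seq}
For $\xi,\chi\in\ell_2(\mathbb Z)$ the following hold.

\emph{(i)} $M_j-M_{j+1}=\frac12M_j\Delta_j$ and $\|M_j\xi\|_\infty\le2^{-j/2}|\xi|$.

\emph{(ii)} $|\Delta_jP_n\xi|^2\le|\Delta_j\xi|^2+2^{j+1}\|\xi\|_\infty^2$.

\emph{(iii)} $|\omega(\xi,\chi)|\le\sum_{j\ge0}2^{-j}|\Delta_j\xi|\,|\Delta_j\chi|$.
\end{lemma}

\begin{proof}
Part (i) follows from $M_{j+1}=\frac12M_j(I+V^{2^j})$ and the Cauchy--Schwarz inequality. For (ii), at most $2^{j+1}$ integers $k$ have exactly one of $k$, $k+2^j$ in $[0,n]$. For (iii), let $W_j=V^{2^j}-V^{-2^j}$. Then $\|W_j\|\le2$ and $2W_j-W_{j+1}=\Delta_j^*W_j\Delta_j$. Telescoping gives $W_0=\sum_j2^{-j-1}\Delta_j^*W_j\Delta_j$.
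\end{proof}

Fix $\gamma\in(0,1]$ and an integer $K\ge2$. Put $\rho=1-2^{-K}$ and
\begin{gather*}
w=\sum_{j\ge0}2^{-\gamma j}\min\{1,2^{j-K}\},\qquad D=wI+\sum_{j\ge0}2^{-\gamma j}\Delta_j,\\
Q(\xi)=\ip{D\xi}{\xi}=w|\xi|^2+\frac12\sum_{j\ge0}2^{-\gamma j}|\Delta_j\xi|^2 .
\end{gather*}
The operator $D$ is triangular: if $\xi$ vanishes on $(n,\infty)$, so does $D\xi$.

Let $\zeta\in\ell_2^+$ be given by $\zeta(k)=\rho^k$ for $k\ge0$. For these $k$ we have $(D\zeta)(k)=\sigma\rho^k$, where $\sigma=w+\sum_j2^{-\gamma j}(1-\rho^{2^j})\le2w$. Put $b=\sigma/(\rho^{-1}-\rho)$. Then
\begin{equation}\label{sol}
(D\zeta)(k)+b\bigl((V-V^{-1})\zeta\bigr)(k)=
\begin{cases}b/\rho,&k=0,\\0,&k\ge1.\end{cases}
\end{equation}
Since $\rho^{-1}-\rho\ge2^{1-K}$, we have $b\le2^Kw$. Summing the series for $w$ gives
\begin{equation}\label{b}
\begin{aligned}
&w=(K+2)2^{-K}\ \text{ and }\ b\le2K&&\text{if }\gamma=1,\\
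&b\le C_\gamma2^{(1-\gamma)K}&&\text{if }\gamma<1.
\end{aligned}
\end{equation}

\subsection{A resisting oracle}

Let $\mathcal T$ be the tree of finite sequences of positive integers. Let $H=\ell_2(\mathcal T)$, with unit vectors $e_t$. A branch is a sequence $\pi=(t_0,t_1,\dots)$ in which $t_0$ is the root and $t_{n+1}$ is a child of $t_n$. For $x\in H$, define $x_\pi\in\ell_2^+$ by $x_\pi(n)=x(t_n)$. For $\xi\in\ell_2(\mathbb Z)$, put $\iota_\pi\xi=\sum_{n\ge0}\xi(n)e_{t_n}$. Two branches share an initial segment, so
\begin{equation}\label{branch}
(\iota_\pi\xi)_{\pi'}=P_n\xi\quad\text{for some }n=n(\pi,\pi')\le\infty .
\end{equation}

\begin{proposition}\label{oracle}
Let $H$ be continuously and densely embedded in $X$. Suppose that for all $x,y\in H$, all $\xi\in\ell_2^+$ and all branches $\pi$,
\[
\sup_t|x(t)|\le C_0\|x\|,\qquad\|\iota_\pi\xi\|^2\le C_1Q(\xi),\qquad|\omega(x_\pi,y_\pi)|\le C_2\|x\|\|y\| .
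\]
Then $\Naff(X,\kappa)\ge2^{K-1}$ for every $\kappa\ge4C_1C_2b$.
\end{proposition}

\begin{proof}
Fix a method. We construct a problem with $m=1/(2C_1)$ and $L=2C_2b$. Dividing it by $m$ gives a $\kappa$-problem and only rescales the queries and answers. Choose $\varepsilon>0$ so small that $\sqrt{C_1}+\varepsilon/\sqrt w\le\sqrt{2C_1}$ and $4C_0\varepsilon+2\varepsilon^2\le C_2$.

\emph{Step 1: a biorthogonal system.} The coordinate functionals extend to $e_t^*\in X^*$ with $\|e_t^*\|\le C_0$. Along the children of a node, $e_t\rightharpoonup0$ in $H$ and hence in $X$. Also $e_t^*\rightharpoonup0$ in $X^*$, because $H$ is dense and $X$ is reflexive.

The distance from a weakly null sequence to a closed subspace of finite codimension tends to zero. Suppose that $t_{n-1}$ is given and that finitely many vectors and functionals have been \emph{recorded}. We can then choose a child $t_n$ of $t_{n-1}$, a vector $f_n$ annihilated by all recorded functionals, and a functional $f_n^*$ annihilating all recorded vectors, with
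\[
\|f_n-e_{t_n}\|+\|f_n^*-e_{t_n}^*\|\le\varepsilon2^{-n-1},\qquad\ip{f_n}{f_n^*}=1 .
\]
The last condition is obtained by a small rescaling. We start with $f_0=e_{t_0}$ and $f_0^*=e_{t_0}^*$, and we record each $f_n$ and $f_n^*$ as soon as it is chosen. The system is therefore biorthogonal. Step 3 specifies when the choices are made and what else is recorded.

\emph{Step 2: the problem defined by such a system.} Let $\pi=(t_n)$. Put $\iota\xi=\sum_n\xi(n)f_n$ for $\xi\in\ell_2^+$. Put $\Pi x=(\ip{x}{f_n^*})_{n\ge0}$ for $x\in X$, extended by zero to $\mathbb Z$. Then $\Pi\iota=I$, and $\Pi:X\to\ell_\infty$ is bounded. Moreover $\|\iota\xi\|\le\|\iota_\pi\xi\|+\varepsilon|\xi|$, so $\|\iota\xi\|^2\le2C_1Q(\xi)$. Define
\[
\gra A=\{(\iota\xi,u):\ \xi\in\ell_2^+,\ u\in X^*,\ \ip{f_k}{u}=(D\xi)(k)\text{ for all }k\ge0\}.
\]
This is a linear subspace on which $\ip{\iota\xi}{u}=Q(\xi)\ge m\|\iota\xi\|^2$. The compression $D_+$ of $D$ to $\ell_2^+$ is coercive, hence invertible. Thus $A^{-1}=\iota D_+^{-1}\iota^*$ is continuous, monotone and defined on all of $X^*$. So $A$ is maximally monotone.

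For $x\in H$ we have $\|\Pi x-x_\pi\|_1\le\varepsilon\|x\|$. Hence $|\omega(\Pi x,\Pi y)|\le2C_2\|x\|\|y\|$ on $H$. This form extends to an antisymmetric form $\Omega$ on $X$ with the same bound. We claim that
\begin{equation}\label{Om}
\Omega(x,y)=\omega(\Pi x,\Pi y)\qquad\text{if }x,y\in X\text{ and }\Pi x\in\ell_1 .
\end{equation}
If $y\in H$ has finite support, then $\Pi y\in\ell_1$, and the identity holds for all $x\in X$ by continuity in $x$. If $\Pi x\in\ell_1$, both sides are continuous in $y$, and the claim follows by density. Define $B$ by
\[
\ip{y}{Bx}=b\,\Omega(x,y)-(b/\rho)\ip{y}{f_0^*}.
\]
It is affine, monotone and $L$-Lipschitz. By \eqref{sol} and \eqref{Om}, the point $z=\iota\zeta$ satisfies $-Bz\in Az$.

\emph{Step 3: the answers.} Suppose that $f_0,\dots,f_n$ have been chosen and the method asks for $R^c_\lambda(p)$. Solve
\[
\ip{f_k}{J(\iota\xi-c)}+\lambda(D\xi)(k)=\ip{f_k}{p}\qquad(0\le k\le n)
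\]
for $\xi$ supported in $[0,n]$. This is possible because the left side is a continuous, strongly monotone map of $\mathbb R^{n+1}$. Answer $x=\iota\xi$, and record $u=(p-J(x-c))/\lambda$. For $k>n$ we will have $\ip{f_k}{u}=0=(D\xi)(k)$. So $u\in Ax$, and the answer is correct for the final problem.

When the method asks for $Bx$ in step $n$, record $x$ and then choose $t_n$, $f_n$ and $f_n^*$. The sequence $\xi=\Pi x$ is supported in $[0,n-1]$ and is already determined. By \eqref{Om}, the correct answer is
\[
b\sum_{k=0}^n\bigl((V-V^{-1})\xi\bigr)(k)\,f_k^*-(b/\rho)f_0^*,
\]
which involves only functionals already chosen. Finally, record each output $x_n$.

\emph{Step 4: the error.} We have $\ip{x_n}{f_{n+1}^*}=0$ and $\ip{z}{f_{n+1}^*}=\rho^{n+1}$. Thus $\|x_n-z\|\ge\rho^{n+1}/(C_0+\varepsilon)$ for all $n$. It follows that $\Naff(X,\kappa)\ge1/\log_2(1/\rho)\ge2^{K-1}$.
\end{proof}

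\subsection{The 2-uniformly convex case}

\begin{proof}[Proof of Theorem \ref{low2}]
The hypotheses give $\kappa\ge144$, then $\mu\kappa\ge2^8$, and then $\kappa\ge96^2$. So $K=\lfloor\log_2(\mu\kappa/256)\rfloor$ satisfies $2\le K\le\sqrt\kappa/12$. Take $\gamma=1$.

Let $\xi,\chi\in\ell_2^+$ with $Q(\xi),Q(\chi)\le1/K$. By Lemma \ref{seq}(i) and the Cauchy--Schwarz inequality,
\[
\|\xi\|_\infty\le2^{-K/2}|\xi|+\frac12\sum_{j<K}2^{-j/2}|\Delta_j\xi|\le\sqrt{(1+K/2)Q(\xi)}\le1 .
\]
Use Lemma \ref{seq}(ii) for $j<K$, and $|\Delta_jP_n\xi|\le2|\xi|$ for $j\ge K$. This gives
\[
Q(P_n\xi)\le Q(\xi)+K+4\cdot2^{-K}|\xi|^2\le2K,\qquad|\Delta_0P_n\xi|^2\le3 .
\]
For $n\le n'$, the numbers $\omega(P_n\xi,P_{n'}\chi)$ and $\omega(P_n\xi,\chi)$ agree unless $n=n'<\infty$. In that case they differ by $\xi(n)\chi(n+1)$. Lemma \ref{seq}(iii) therefore yields
\begin{equation}\label{four}
|\omega(P_n\xi,P_{n'}\chi)|\le2\sqrt{Q(P_n\xi)Q(\chi)}+1\le4 .
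\end{equation}
By antisymmetry the bound $4$ holds for all $n,n'$. For sequences with $|v|,|v'|\le1$ we also have
\begin{equation}\label{fourb}
|\omega(P_n\xi,v)|\le2|\Delta_0P_n\xi|\le4,\qquad|\omega(v,v')|\le2 .
\end{equation}

Take the closed convex hull in $H$ of the unit ball and of all vectors $\iota_\pi\xi$ with $\xi\in\ell_2^+$ and $Q(\xi)\le1/K$. This set is bounded and symmetric. Let $p$ be its gauge. By construction and by \eqref{branch}, \eqref{four} and \eqref{fourb},
\[
p(x)\le|x|,\qquad p(\iota_\pi\xi)^2\le KQ(\xi),\qquad|\omega(x_\pi,y_\pi)|\le4p(x)p(y)
\]
for all $x,y\in H$ and $\xi\in\ell_2^+$. The Moreau envelope $F(x)=\min_y\{p(y)^2+|x-y|^2\}$ is convex, even and 2-homogeneous. It has a Lipschitz gradient, and $p^2/2\le F\le p^2$. Let $X$ be $H$ with the equivalent norm
\[
\|x\|^2=F(x)+\frac{|x|^2}{\mu-1}.
\]
The square of this norm is strongly convex and has a Lipschitz gradient. So $X$ is 2-uniformly convex and uniformly smooth. More precisely, convexity of $F$ and the bound $F\le|\cdot|^2$ give
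\[
\phi(x,y)\ge\frac{|x-y|^2}{\mu-1}\ge\frac{\|x-y\|^2}{\mu}.
\]
Since $w\ge K2^{-K}$, the hypotheses of Proposition \ref{oracle} hold with $C_1=K+2^{K+1}/(\mu K)$ and $C_2=8$. By \eqref{b},
\[
4C_1C_2b\le64K^2+128\cdot2^K/\mu\le\kappa .
\]
Hence $\Naff(X,\kappa)\ge2^{K-1}\ge\mu\kappa/1024$.
\end{proof}

\subsection{The $q$-uniformly convex case}

The next norm is a real interpolation norm with one Hilbertian endpoint. Interpolation is a standard source of uniformly convex spaces \cite{Be}, but we verify the required inequalities directly.

\begin{proof}[Proof of Theorem \ref{lowq}]
Let $\gamma=1-2/q$. Constants in this proof depend only on $q$. For $\xi\in\ell_2(\mathbb Z)$ put
\[
[\xi]=\max\Bigl\{\|\xi\|_\infty,\ \sup_{i\ge0}2^{-i/2}|\Delta_i\xi|\Bigr\}.
\]
Then
\begin{equation}\label{br}
[\xi]\le2|\xi|,\qquad[P_n\xi]\le2[\xi],\qquad[M_j\xi]\le2^{1-j/2}|\xi| .
\end{equation}
The second inequality follows from Lemma \ref{seq}(ii). For the third, use Lemma \ref{seq}(i), the bound $\|\Delta_iM_j\|\le2$ for $i\ge j$, and the identity $\Delta_iM_j=2^{i-j}M_i\Delta_j$ for $i<j$.

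\emph{The space.} Let $G=\{x\in H:[x_\pi]\le1\text{ for all }\pi\}$. This set is closed, convex and symmetric. It contains the ball of radius $1/2$, and its elements have coordinates bounded by $1$. Let $d_x(s)$ be the distance in $H$ from $x$ to $sG$, and put
\[
\|x\|^q=\int_0^\infty s^{q-3}d_x(s)^2\,ds .
\]
The right side is convex, even, $q$-homogeneous, and positive for $x\ne0$. It is $O(|x|^q)$, because $d_x\le|x|$ and $d_x(s)=0$ for $s\ge2|x|$. So $\|\cdot\|$ is a continuous norm on $H$. Let $X$ be the completion.

For $\varepsilon>0$, the inclusion $sG\pm\varepsilon sG\subset(1+\varepsilon)sG$ and the parallelogram law give
\[
d_{x+y}((1+\varepsilon)s)^2+d_{x-y}((1+\varepsilon)s)^2\le2d_x(s)^2+2d_y(\varepsilon s)^2 .
\]
Integrating against $s^{q-3}\,ds$, we obtain
\[
\|x+y\|^q+\|x-y\|^q\le2(1+\varepsilon)^{q-2}\bigl(\|x\|^q+\varepsilon^{2-q}\|y\|^q\bigr).
\]
For $\varepsilon=1$ this is Clarkson's inequality, so $\delta_X(t)\ge(t/2)^q/q$. For $\|x\|=1$, $\|y\|=\tau$ and $\varepsilon=\tau^{q/(q-1)}$, the right side equals $2(1+\tau^{q/(q-1)})^{q-1}$. So the modulus of smoothness is $O(\tau^{q/(q-1)})$, and $X$ is uniformly smooth.

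\emph{The constants $C_0$ and $C_2$.} Let $x\in H$ with $\|x\|=1$. Since $d_x$ is nonincreasing, $d_x(s)\le\sqrt q\,s^{1-q/2}$. Taking $s=1$ gives $|x(t)|\le1+\sqrt q$. Taking $s=2^{-j/q}$ gives
\[
|\Delta_jx_\pi|\le2^{j/2}s+2d_x(s)\le(1+2\sqrt q)\,2^{\gamma j/2}.
\]
By Lemma \ref{seq}(iii), we can take $C_2=(1+2\sqrt q)^2\sum_{j\ge0}2^{-2j/q}$.

\emph{The constant $C_1$.} Let $\xi\in\ell_2^+$ with $Q(\xi)\le1/2$. The numbers $a_j=2^{-\gamma j/2}|\Delta_j\xi|$ satisfy $\sum a_j^2\le1$. Since $M_j\xi\to0$ in $\ell_2$, Lemma \ref{seq}(i) and \eqref{br} give
\[
[M_k\xi]\le\sum_{j\ge k}2^{-j/q}a_j\le C2^{-k/q},\qquad|\xi-M_k\xi|\le\sum_{j<k}2^{\gamma j/2}a_j .
\]
Put $s_k=2C2^{-k/q}$. By \eqref{branch} and \eqref{br}, $\iota_\pi M_k\xi\in s_kG$. Hence $d_{\iota_\pi\xi}(s)\le|\xi-M_k\xi|$ for $s\ge s_k$, and this distance is zero for $s\ge s_0$. Split the integral at the points $s_k$ and note that $(q-2)/q=\gamma$. Young's convolution inequality then gives
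\[
\|\iota_\pi\xi\|^q\le C'\sum_{k\ge1}\Bigl(\sum_{j<k}2^{-\gamma(k-j)/2}a_j\Bigr)^2\le C'' .
\]

Thus Proposition \ref{oracle} applies, and $X$, $C_1$ and $C_2$ do not depend on $K$. By \eqref{b}, $\Naff(X,\kappa)\ge2^{K-1}$ whenever $K\ge2$ and $\kappa\ge C'''2^{2K/q}$. Taking the largest such $K$ completes the proof.
\end{proof}

\subsection{Affine problems in arbitrary spaces}

The upper bound in Theorem \ref{sat} needs a different method. We combine a separating step of the type used in \cite{SS} with regret matching \cite{HM}. The analysis is related to the logarithmic growth of triangular truncation in Hilbert space \cite{KP}. It uses the following weights.

\begin{lemma}\label{weights}
For each integer $K\ge1$ there are $a_l\ge0$, $l\ge1$, with $\sum_l a_l=K(K+1)/2$, $\sum_l la_l\le2^{K+2}$ and
\[
\Bigl(\sum_la_l\sin l\theta\Bigr)^2\le2400\sum_la_l(1-\cos l\theta)\qquad(\theta\in\mathbb R).
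\]
\end{lemma}

\begin{proof}
Let $a_l=\sum_{j=1}^K(K+1-j)2^{-j}(1-2^{-j})^{l-1}$. This is a weighted sum of geometric laws with means $\tau=2^j$, which gives the first two claims. The $j$th law has characteristic function $\psi_j=(1-\tau+\tau e^{-\mathrm i\theta})^{-1}$. With $Z=1+2\tau(\tau-1)(1-\cos\theta)$,
\[
\operatorname{Im}\psi_j=\tau\sin\theta/Z,\qquad1-\operatorname{Re}\psi_j=\tau(2\tau-1)(1-\cos\theta)/Z .
\]
We may assume $\cos\theta\ne1$. For $s_j=2^j\sqrt{1-\cos\theta}$ we have $1+s_j^2\le Z\le1+2s_j^2$. Hence
\[
|\operatorname{Im}\psi_j|\le\sqrt2\min\{s_j,1/s_j\},\qquad1-\operatorname{Re}\psi_j\ge\tfrac13\min\{s_j^2,1\}.
\]
If $s_K<1$, the sine sum has modulus at most $4\sqrt2s_K$, and the other sum is at least $s_K^2/3$. Otherwise let $j_0\ge1$ be least with $s_{j_0}\ge1$, and put $h=K+1-j_0\ge1$. The sine sum has modulus at most $2\sqrt2\sum_{d\in\mathbb Z}(h+|d|)2^{-|d|}\le20h$, and the other sum is at least $h^2/6$.
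\end{proof}

\begin{proof}[Proof of Theorem \ref{sat}]
The lower bound follows from Theorem \ref{low2} with $\mu=2^{\sqrt\kappa/12}/\kappa$.

For the upper bound, consider an affine $\kappa$-problem. The set $\Gamma=\gra(A+B)-(z,0)$ is a monotone linear subspace. If $(h,u),(0,u')\in\Gamma$, then $\ip{h}{u+tu'}\ge0$ for all real $t$, so $\ip{h}{u'}=0$. Hence $\|h\|_E^2=\ip hu$ defines an inner product norm on $E=\operatorname{dom}A-z$, and $\|h\|\le\|h\|_E$. This norm is used only in the analysis.

A \emph{probe} at $v\in X$ computes
\[
x=R^v_{1/(2\kappa)}\bigl(-Bv/(2\kappa)\bigr),\qquad r=Bx-Bv-2\kappa J(x-v)\in(A+B)x .
\]
It takes two steps. We have $\|x-z\|\le\|r\|\le3\kappa\|x-v\|$ and
\begin{equation}\label{probe}
\ip{v-x}{r}\ge\kappa\|x-v\|^2\ge\|r\|^2/(9\kappa).
\end{equation}
Let $(y_0,u_0)\in\gra(A+B)$ be known, with $u_0\ne0$. It suffices to find a probe with $\|r\|\le\|u_0\|/2$ within $e^{C\sqrt\kappa}$ probes, since this search can then be repeated. After a translation and a dilation, we may assume $y_0=0$ and $\|u_0\|=1$.

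Choose the least $K$ with $K(K+1)/2\ge18\cdot1201\,\kappa$, so that $K=O(\sqrt\kappa)$. Put
\[
n=\lfloor132\sqrt\kappa\,2^{K+2}\rfloor+1,\qquad T=\lceil72^2\kappa^2n\rceil .
\]
We perform $n$ rounds of $T$ probes each, and $nT\le e^{C\sqrt\kappa}$. Suppose, for a contradiction, that every probe has $\|r\|>1/2$.

In round $k$, points $y_0,\dots,y_{k-1}$ are available. Assume inductively that $\|y_j\|_E\le1$ for $j<k$. Denote the probes of the round by $(v_t,x_t,r_t)$, and put
\[
S_t(j)=\sum_{s\le t}\ip{v_s-y_j}{r_s}\qquad(0\le j<k).
\]
The method takes for $v_{t+1}$ the convex combination of the $y_j$ with weights proportional to the positive parts $S_t(j)_+$. If they all vanish, it takes $y_0$. In both cases $\sum_jS_t(j)_+\ip{v_{t+1}-y_j}{r_{t+1}}=0$. Since $(a+b)_+^2\le(a_++b)^2$ for real $a,b$,
\[
\sum_jS_{t+1}(j)_+^2\le\sum_jS_t(j)_+^2+4k\|r_{t+1}\|^2 .
\]
Let $y_k$, $u_k$, $p_k$ and $\varrho_k^2$ be the averages over the round of $x_t$, $r_t$, $\ip{x_t}{r_t}$ and $\|r_t\|^2$. Then $\|u_k\|\le\varrho_k$ and $\varrho_k\ge1/2$. It follows that $S_T(j)/T\le2\varrho_k\sqrt{k/T}\le\varrho_k^2/(18\kappa)$. Together with \eqref{probe}, this gives
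\begin{equation}\label{past}
p_k-\ip{y_j}{u_k}\le-\varrho_k^2/(18\kappa)\qquad(0\le j<k).
\end{equation}

Now average the identity $\|x-x'\|_E^2=\ip{x-x'}{r-r'}$ over the probes of rounds $j$ and $k$. Here round $0$ consists of the pair $(0,u_0)$, and $p_0=0$. By convexity,
\begin{equation}\label{pair}
\|y_j-y_k\|_E^2\le\bigl(p_j-\ip{y_k}{u_j}\bigr)+\bigl(p_k-\ip{y_j}{u_k}\bigr).
\end{equation}
For $j=0$, \eqref{past} and \eqref{pair} give $\|y_k\|_E^2+\varrho_k^2/(18\kappa)\le\|y_k\|_E$. So $\|y_k\|_E\le1$, which closes the induction. Also $\varrho_k^2/(18\kappa)\le1/4$, and hence $\varrho_k\le3\sqrt\kappa$.

The same two inequalities give, for $l\ge1$ and $l\le j\le n-l$,
\begin{equation}\label{tri}
\|y_j-y_{j+l}\|_E^2+\frac{\varrho_j^2}{18\kappa}\le\ip{y_{j-l}-y_{j+l}}{u_j}.
\end{equation}
From now on set $y_j$, $u_j$ and $\varrho_j$ equal to zero for $j\notin[1,n]$. For fixed $l$, inequality \eqref{tri} fails for at most $3l$ integers $j$, each time by at most $6\sqrt\kappa+4+\frac14\le11\sqrt\kappa$. With the weights of Lemma \ref{weights}, put
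\[
\mathcal E=\sum_{l,j}a_l\|y_j-y_{j+l}\|_E^2,\qquad\mathcal R=\sum_j\varrho_j^2,\qquad h_j=\sum_la_l(y_{j-l}-y_{j+l}).
\]
Apply Plancherel's theorem in the Euclidean space spanned by the $y_j$. The multipliers of $\sum_j\|h_j\|_E^2$ and of $\mathcal E$ are $4(\sum_la_l\sin l\theta)^2$ and $2\sum_la_l(1-\cos l\theta)$. Thus $\sum_j\|h_j\|_E^2\le4800\,\mathcal E$, and
\[
\sum_j\ip{h_j}{u_j}\le\sqrt{4800\,\mathcal E\mathcal R}\le\mathcal E+1200\,\mathcal R .
\]
Multiply \eqref{tri} by $a_l$ and sum over $j$ and $l$, including the error terms. This yields
\[
\mathcal E+1201\,\mathcal R\le\mathcal E+1200\,\mathcal R+33\sqrt\kappa\,2^{K+2}.
\]
Since $\mathcal R\ge n/4$, this contradicts the choice of $n$.
\end{proof}

\section{Conclusions}

Once the origin of the duality mapping is allowed to move, forward-reflected-backward splitting converges $R$-linearly under ordinary strong monotonicity in every smooth uniformly convex space. Its cost per halving is of order $\mu\kappa$ in the 2-uniformly convex case and $\kappa^{q/2}$ in the $q$-uniformly convex case. In the ranges of Theorems \ref{low2} and \ref{lowq}, no deterministic splitting method has a better worst-case order.

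The lower bounds hold in specially constructed spaces. They do not determine the cost in a prescribed space such as $L_q$, and they do not cover randomized methods. Theorem \ref{sat} concerns affine problems, and we have not determined the exact worst-case cost of nonlinear problems when $\mu\kappa>2^{\sqrt\kappa/12}$.

\end{document}
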